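# Strong Nash Stability Is Hard in Hedonic Games of Bounded Treewidth and Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Additively Separable Hedonic Games (ASHGs) whose underlying graph has treewidth $t$ and maximum degree $\Delta$. Nash stability and core stability are both known to be fixed-parameter tractable in $t+\Delta$. We show that their standard common strengthening is not, unless P = NP. Deciding whether a *strong Nash stable* partition exists is NP-complete even for symmetric games whose pathwidth, degree and weights are all bounded by absolute constants. Under the ETH, the problem has no $2^{o(n/\log n)}$ algorithm on such games with $n$ agents.

We then locate the source of this hardness in the number $k$ of existing coalitions that a deviating group may enter. For $k=0$ the resulting notion is core stability, and for every $k\ge2$ the hardness above applies. For $k=1$ we give an algorithm with running time $n^{2^{2^{O(t\Delta)}}}$, up to a polynomial in the bit length of the weights. Under the ETH this doubly exponential *exponent* is optimal: the term $O(t\Delta)$ cannot be replaced by $o(t\Delta)$, even if one of the two parameters is bounded by a sufficiently large constant.

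## 1 Introduction

In a hedonic game, agents are divided into coalitions and each agent cares only about the members of her own coalition [3, 4]. In an ASHG the agents are the vertices of a weighted digraph, and the utility of an agent is the total weight of her arcs into her coalition. The basic algorithmic question is whether some partition is stable. This is NP-hard for most notions of stability [16], so it is natural to restrict the graph.

The most successful restriction has been to bound both the treewidth $t$ and the maximum degree $\Delta$. Peters [15] proved that on such graphs one can decide in linear time every property in a logic that quantifies over agents, coalitions and connected partitions. Nash stability needs an extra argument, because a Nash stable partition may require disconnected coalitions. The argument is that coalitions can be split until they are connected in the square of the graph. Hanaka and Lampis [11] deduced from this that $O(t\Delta)$ coalitions suffice, and showed that the optimal parameter dependence under the ETH is $(t\Delta)^{\Theta(t\Delta)}$. They closed by asking about other notions of stability, suggesting that those higher in the polynomial hierarchy might have a doubly exponential dependence on treewidth, or a worse one. For the core, a doubly exponential dependence was later confirmed [10].

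We take up this question for *strong Nash stability* [14, 1], the analogue of strong equilibrium for hedonic games. Nash stability forbids one agent from profitably joining another coalition, and core stability forbids a group from profitably founding a new one. Strong Nash stability forbids every simultaneous change of coalitions that benefits all the agents who take part.

**Summary of Results.** Our main result is that no dependence on $t$ and $\Delta$ suffices for this notion, unless P = NP. Strong Nash Stability is NP-complete on symmetric games whose pathwidth, degree and weights are bounded by an absolute constant (Theorem 7). Under the ETH it cannot be solved in time $2^{o(n/\log n)}$ on these games. Exhaustive search takes time $2^{O(n\log n)}$, so all the restrictions together save at most a polylogarithmic factor in the exponent. On the same games, Nash stability and core stability are decidable in polynomial time.

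To explain the difference, we call a partition *$k$-entry stable* if it resists all group deviations that enter at most $k$ existing coalitions. The group may also found any number of new coalitions. This gives a scale from the core ($k=0$) to strong Nash stability ($k=\infty$), and we classify every point on it.

| Coalitions entered | Upper bound | Lower bound (symmetric games) |
|---|---|---|
| $k=0$ | FPT in $t+\Delta$ [15] | Doubly exponential in $t$, under the ETH [10] |
| $k=1$ | $n^{2^{2^{O(t\Delta)}}}$ (Theorem 8) | No $f(p,\Delta)\,n^{2^{2^{o(p\Delta)}}}$, under the ETH (Theorem 10) |
| $2\le k\le\infty$ | In NP for fixed $t,\Delta$ (Proposition 5) | NP-hard for $p,\Delta,W=O(1)$, and no $2^{o(n/\log n)}$ under the ETH (Theorem 7) |

*Table 1. Here $p$ is the pathwidth and $W$ the largest absolute weight. Factors polynomial in $\log W$ are omitted. The first row is prior work.*

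The splitting argument of [15, 11] fails because a long chain of agents, each willing to move only if her neighbors do, can carry the identity of a coalition across the whole graph. One such chain can inspect one coalition at a time. An algorithm can then still succeed by counting how many coalitions behave in each possible way, although there are doubly exponentially many behaviors. Two chains can compare *pairs* of coalitions at distant places. This lets the partition store a table of unbounded size that every part of the graph can consult, and small separators no longer help.

**Related work.** Strong Nash stability was introduced by Karakaya [14]. Aziz and Brandl [1] gave sufficient conditions for existence, and Peters and Elkind [16] proved NP-hardness results without width restrictions. Strong equilibria of graphical games, where strategy sets and payoff tables are part of the input, were studied in [9]. The closest results on hedonic games of small width are those of [15, 11, 10] and the recent XNLP- and XALP-completeness results for connected Nash stability [18]. The NP-hardness proofs for constant treewidth in [15, 11, 10] use vertices of unbounded degree.

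Several of our ingredients have earlier sources. To enforce constraints with symmetric weights we use the six-agent game with empty core of Aziz, Brandt and Seedig [2], adapted from [3], together with their idea of stabilizing it through an outside option. Counting classes by their behavior follows Rao's algorithm for MSO partitioning [17]. Trading pathwidth for degree through exponentially growing weights comes from [11]. An optimal *singly* exponential exponent is known for coloring parameterized by clique-width [7]. Finally, the gap between $k=1$ and $k=2$ is analogous to the gap between one and two registers for automata on data words [6], and our encoding of variables resembles the problem of finding an automaton consistent with given examples [8].

## 2 Preliminaries

We refer to [5] for treewidth, pathwidth and parameterized complexity. Widths, degrees and closed neighborhoods $N[v]$ refer to the underlying undirected graph. Logarithms are binary. By the sparsification lemma, the Exponential Time Hypothesis (ETH) implies that 3-SAT with $\mu$ clauses has no $2^{o(\mu)}$ algorithm [12].

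An ASHG is a digraph $G=(V,E)$ on $n$ vertices with weights $w:V\times V\to\mathbb Z$ that vanish on the diagonal and outside $E$. It is *symmetric* if $w(u,v)=w(v,u)$ for all $u,v$. We write $w(v,S)=\sum_{x\in S}w(v,x)$. We describe a partition by a coloring $c:V\to\mathbb N$ whose color classes are the coalitions. The utility of $v$ is $u_c(v)=w(v,c^{-1}(c(v)))$. Coalitions need not be connected.

**Definition 1.** A *deviation* from $c$ is a coloring $c'\ne c$ such that $u_{c'}(v)>u_c(v)$ for every *mover*, that is, every $v$ with $c'(v)\ne c(v)$. It *enters* the coalition of color $\alpha\in c(V)$ if some mover takes the color $\alpha$. For $k\in\{0,1,\dots,\infty\}$, the coloring $c$ is *$k$-entry stable* if it has no deviation that enters at most $k$ coalitions. The problem $k$-Entry Stability asks whether a given ASHG has such a coloring.

In a deviation that enters no coalition, the movers of any one color form a blocking coalition. Conversely, a blocking coalition can move to an unused color. Thus $0$-entry stability is core stability.

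A partition $\pi$ is *strong Nash stable* [14, 1] if there is no nonempty set $S$ and partition $\pi'$ such that $\pi$ and $\pi'$ induce the same partition of $V\setminus S$ and all members of $S$ strictly prefer $\pi'$. This is $\infty$-entry stability. Indeed, such a $\pi'$ can be colored so that all agents outside $S$ keep their colors, and in the other direction we take $S$ to be the set of movers.

As in [11], we *extend* a tree decomposition of width $t$ by adding to each bag the neighbors of its vertices. The result is a tree decomposition with bags of size at most $(t+1)(\Delta+1)$ in which every set $N[v]$ is contained in a bag.

## 3 Enforcing Rules with Symmetric Preferences

In both of our reductions we want to prescribe some features of every stable partition, and then reason only about deviations by a designated set of agents. This section provides that facility.

**Definition 2.** A *scheme* is an undirected graph $H$ with integer edge weights, whose vertices are either *static* or *mobile*, together with the following data.

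1. Each mobile vertex $v$ has an integer *threshold* $\theta(v)$ and a static neighbor $h(v)$, called its *home*.
2. There is a list of *rules* $(r,P,N)$, where $\{r\},P,N$ are disjoint sets of static vertices whose union is a clique, and $|P|+|N|\le3$. A coloring satisfies the rule if some vertex of $P$ has the color of $r$, or some vertex of $N$ does not.

A coloring $c$ is *legal* if it satisfies all rules and $c(v)=c(h(v))$ for all mobile $v$. We require that each edge with a mobile endpoint is marked *inner* or *outer*, and that in every legal coloring the inner edges are monochromatic and the outer edges are not.

An *escape* from a legal coloring $c$ is a coloring $c'\neq c$ in which only mobile vertices change color, and each vertex $v$ that does so has $u_{c'}(v)\ge\theta(v)$. The escape *uses* the colors taken by its movers.

When we describe a scheme, the edges needed for homes and rules are added with weight $0$ if they are absent. We write $x\sim y$ for the rule $(x,\{y\},\emptyset)$ and $x\not\sim y$ for the rule $(x,\emptyset,\{y\})$. The *degree* of a scheme is the largest number of edges and rules containing a single vertex.

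**Lemma 3.** *Given a scheme with $n$ vertices, pathwidth $p$, degree $\Delta$, and weights and thresholds of absolute value at most $W\ge1$, one can construct in polynomial time a symmetric ASHG with $O(\Delta n)$ vertices, pathwidth at most $p+6$, degree $O(\Delta)$ and weights $O(\Delta^3W)$, such that:*

1. *If some legal coloring has no escape, then the game has a strong Nash stable partition.*
2. *If the game has a $k$-entry stable partition, then some legal coloring has no escape that uses at most $k$ colors.*

*Proof.* Add the rule $h(v)\sim v$ for each mobile $v$, so that a coloring is legal exactly when it satisfies all rules. These are the only rules that contain a mobile vertex. We now modify $H$ in three steps.

1. **Guards.** For each rule $(r,P,N)$, add vertices $g_1,\dots,g_6$. The edges $g_1g_2,g_3g_4,g_5g_6$ have weight $6$, the edges $g_2g_3,g_4g_5,g_6g_1$ have weight $5$, and the edges $g_1g_3,g_3g_5,g_5g_1$ have weight $4$. The other pairs among these six vertices have weight $-33$. Join $g_6$ to $r$ with weight $10+|N|$, to each vertex of $P$ with weight $1$, and to each vertex of $N$ with weight $-1$. Join each of $g_1,\dots,g_5$ to each vertex of $\{r\}\cup P\cup N$ with weight $-33$.
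2. **Thresholds.** Choose $\Lambda=O(\Delta)$ larger than the total absolute weight of the guard edges at any vertex of $H$. For mobile $v$, let $\iota(v)$ be the original total weight of its inner edges. Multiply all weights of $H$ by $2\Lambda$, and then add $\Lambda(2\theta(v)-2\iota(v)-1)$ to the weight of $vh(v)$.
3. **Leaves.** Attach a leaf to each static vertex, with weight larger than the total absolute weight of all other edges at that vertex.

The bounds on size, degree and weights follow directly. The vertices of a rule form a clique and so share a bag. We can therefore insert each guard or leaf into its own copy of a bag, which gives the pathwidth bound.

In a legal coloring, a mobile vertex $v$ receives $\Lambda(2\theta(v)-1)$ from the edges of $H$. If $v$ moves and the static vertices do not, then $v$ leaves its home, and receives from $H$ exactly $2\Lambda$ times its utility in the scheme. This is a gain of at least $\Lambda$ if the threshold is met, and a loss of at least $\Lambda$ otherwise. The guard edges change the utility by less than $\Lambda$. Hence:

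$(*)$ *Suppose that the coloring of $H$ is legal and no static vertex moves. Then a moving mobile vertex improves if and only if it meets its threshold in the scheme.*

Call two vertices *enemies* if step 1 joins them with weight $-33$. A guard vertex that shares its color with an enemy has negative utility, since its positive weights sum to at most $24$. The maximal enemy-free subsets of a guard are $\{g_1,g_3,g_5\}$, where each member receives $8$, and the triples
$$T_1=(g_1,g_2,g_3),\qquad T_2=(g_3,g_4,g_5),\qquad T_3=(g_5,g_6,g_1),$$
whose members receive $10,11,9$ in the listed order. If $g_6$ has the color of $r$, it receives from $H$ exactly $10$ when the rule is violated, and at least $11$ when the rule is satisfied.

For the first statement, take a legal coloring with no escape. Give each leaf the color of its neighbor. In each guard, give $g_6$ the color of $r$, and give two new colors to $\{g_1,g_2\}$ and $\{g_3,g_4,g_5\}$. Then $g_1,\dots,g_5$ have utilities $6,6,10,11,9$, and $g_6$ has utility at least $11$.

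Suppose there is a deviation. Leaves have their maximum utility, so they do not move. Consequently no static vertex moves, and by $(*)$ no mobile vertex moves. All movers are therefore guard vertices, and it follows that no two enemies share a color after the deviation. Now consider one guard.

- The vertices $g_3$ and $g_4$ cannot exceed $10$ and $11$, so they stay.
- If $g_6$ leaves $r$, it receives at most $11$ in a coalition containing $g_1$ or $g_5$, and at most $3$ in any other. So it stays.
- The vertex $g_5$ needs $g_6$ to exceed $9$, but $g_6$ is with its enemy $r$. So it stays.
- The coalitions of $g_4$ and of $r$ contain enemies of $g_1$ and $g_2$. These two can thus receive positive utility only from each other, and they stay.

No vertex moves, a contradiction.

For the second statement, take a $k$-entry stable coloring. It is core stable, so no utility is negative and no two enemies share a color. Suppose that some rule is violated, and consider its guard. At most one of $T_1,T_2,T_3$ is monochromatic. A guard vertex outside a monochromatic triple has utility at most $8$ if its index is odd, and at most $10$ if its index is even. If no triple is monochromatic, then $T_1$ blocks. If $T_i$ is monochromatic, then the cyclically next triple blocks, since its members currently have at most $9,10,8$. Both cases contradict core stability, so the coloring of $H$ is legal. By $(*)$, an escape using at most $k$ colors would be a deviation entering at most $k$ coalitions. ∎

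## 4 Entering Two or More Coalitions

This section contains our main result. We first record how far the known technique reaches. It handles groups of bounded size, and it can verify a given partition against groups of any size.

### 4.1 Algorithms for Small Groups and for Verification

The following is a direct extension of the argument in [11], which treats $s=1$.

**Proposition 4.** *Deciding whether an ASHG has a partition that admits no deviation with at most $s$ movers is FPT in $t+\Delta+s$.*

*Proof.* We may assume that the set $S$ of movers is connected, since we can undo all moves outside one of its components. Whether $S$ can deviate depends only on the partition induced on $N[S]$, which is a clique of the power $G^{s+1}$. Splitting each coalition into its components in $G^{s+1}$ does not change the partition of any clique.

The graph $G^{s+1}$ has a tree decomposition with bags of size at most $b=(t+1)(\Delta+1)^{s+1}$. Contracting the coalitions gives a minor of treewidth less than $b$, which has a proper $b$-coloring. This coloring again induces the same partition of every clique. So $b$ colors suffice, and we can run a dynamic program over the $b^b$ colorings of each bag, checking each $S$ in a bag that contains $N[S]$. ∎

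**Proposition 5.** *For fixed $t$, $\Delta$ and $k\in\{0,1,\dots,\infty\}$, the problem $k$-Entry Stability is in NP.*

*Proof.* Let $c:V\to[n]$ be given. We may assume that a deviation uses colors from $[2n]$. If $k$ is finite, we try every choice of at most $k$ coalitions that may be entered. The condition that $v$ either stays, or takes a permitted color and improves, involves only $N[v]$. A dynamic program on the extended decomposition therefore finds a deviation if one exists. It stores the colors of the bag and whether anyone has moved, so its tables have size $n^{O(t\Delta)}$. ∎

### 4.2 paraNP-hardness

Our main gadget forces a list of pairs of colors to describe a function. Suppose a scheme has static vertices $x_i,y_i,o_i$ for $i\in[m]$. Suppose also that in every legal coloring all the *base vertices* $o_i$ have one color $\rho$, and that $c(x_i),c(y_i),\rho$ are distinct for each $i$. The *ladder* on the pairs $(x_i,y_i)$ has six mobile vertices for each $i$:

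| Vertex | Home | Threshold | Neighbors (weights) |
|---|---|---|---|
| $a_i$ | $o_i$ | 3 | $a_i'\ (2),\ a'_{i-1}\ (1),\ s_i\ (1),\ y_i\ (-1)$ |
| $a_i'$ | $o_i$ | 3 | $a_i\ (2),\ a_{i+1}\ (1),\ e_i\ (-1),\ x_i\ (1)$ |
| $b_i$ | $o_i$ | 3 | $b_i'\ (2),\ b'_{i-1}\ (1),\ s_i\ (-1),\ y_i\ (1)$ |
| $b_i'$ | $o_i$ | 3 | $b_i\ (2),\ b_{i+1}\ (1),\ e_i\ (1),\ x_i\ (-1)$ |
| $s_i$ | $y_i$ | 2 | $a_i\ (1),\ x_i\ (1),\ b_i\ (-1)$ |
| $e_i$ | $x_i$ | 1 | $b_i'\ (1),\ a_i'\ (-1),\ y_i\ (-1),\ o_i\ (-1)$ |

Vertices with indices outside $[m]$ are omitted. We call the paths $a_1a_1'a_2a_2'\cdots$ and $b_1b_1'b_2b_2'\cdots$ the *upper* and *lower rail*. Edges along a rail and edges from a vertex to its home are inner, and all others are outer.

Informally, the upper rail carries the color of $x_i$ to a later position $j$, and the lower rail carries the color of $y_i$. Each rail is obstructed at one end by an agent it dislikes, and that agent leaves only to join the other rail. So the two rails can only move together.

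**Lemma 6.** *A legal coloring $c$ has an escape that moves a vertex of the ladder if and only if there are $i<j$ with $c(x_i)=c(x_j)$ and $c(y_i)\ne c(y_j)$. In that case it has an escape that uses two colors.*

*Proof.* Suppose such $i,j$ exist, and let $\alpha=c(x_i)$ and $\beta=c(y_i)$. Move $s_i$ and the upper rail from $a_i$ to $a'_j$ to the color $\alpha$. Move $e_j$ and the lower rail from $b_i$ to $b'_j$ to the color $\beta$. All these vertices change color, since $\alpha,\beta,\rho$ are distinct.

If $s_h$ or $e_h$ stays at home, its contribution to a rail vertex cancels the contribution of its home. Thus every moving rail vertex other than $a_i,b_i,a_j',b_j'$ receives $2+1=3$. These four receive $2$ along the rail, and a further $1$ from $s_i,y_i,x_j,e_j$ respectively. None of them shares its color with its neighbor of negative weight. The vertex $s_i$ receives $2$, and $e_j$ receives $1$ because $c(y_j)\ne\beta$. So this is an escape.

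For the converse direction, consider an escape that moves a ladder vertex. A rail vertex receives at most $2$ without its neighbor of weight $2$. Hence $a_i,a_i'$ either both stay or both move to the same color, and the same holds for $b_i,b_i'$. An *upper run* is a maximal interval of indices whose upper rail vertices all move to one color. Lower runs are defined in the same way. The thresholds give four implications.

1. If $s_i$ moves, it is with both $a_i$ and $x_i$. So $i$ lies in an upper run of color $c(x_i)$.
2. If $e_j$ moves, it is with $b'_j$ and with neither $o_j$ nor $y_j$. So $j$ lies in a lower run whose color is not $c(y_j)$.
3. If an upper run ends at $j$, then $a'_j$ is not with $a_{j+1}$, so it must be with $x_j$ and not with $e_j$. So the run has color $c(x_j)$, and $e_j$ moves.
4. If a lower run starts at $i$, then likewise $b_i$ must be with $y_i$ and not with $s_i$. So the run has color $c(y_i)$, and $s_i$ moves.

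By (2), (4) and (1), an upper run exists, whichever ladder vertex moves. Let $j$ be the end of the leftmost upper run. By (3), this run has color $c(x_j)$ and $e_j$ moves. By (2), $j$ lies in a lower run of some color $\beta\ne c(y_j)$. Let $i\le j$ be its start. By (4), $\beta=c(y_i)$ and $s_i$ moves. By (1), $i$ lies in an upper run of color $c(x_i)$. Since $i\le j$, this is the leftmost upper run. Therefore $c(x_i)=c(x_j)$ and $c(y_i)\neq c(y_j)$, which also gives $i<j$. ∎

**Theorem 7.** *There is an absolute constant $C$ such that the following holds for every $k\in\{2,3,\dots,\infty\}$. The problem $k$-Entry Stability, and in particular Strong Nash Stability, is NP-complete on symmetric ASHGs whose pathwidth, maximum degree and absolute weights are at most $C$. If the ETH is true, it cannot be solved on these games in time $2^{o(n/\log n)}$.*

*Proof.* Membership in NP is Proposition 5. For hardness, let $\phi$ be a 3-SAT formula with $\mu$ clauses of exactly three literals each, with repetitions allowed. Give the variables distinct *names* in $\{0,1\}^L$, where $2\le L=O(\log\mu)$. Number the literal occurrences $1,\dots,3\mu$, clause by clause. We construct the following scheme.

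1. **Name paths.** For each occurrence $j$ and each $i\in\{0,\dots,L\}$, create a static vertex $z_{j,i}$. Add the rules $z_{j,i-1}\not\sim z_{j,i}$ for $i\geq1$, and $z_{j,0}\sim z_{j+1,0}$ for $j<3\mu$.
2. **Base.** For each $(j,i)$, create a static vertex $o_{j,i}$ with the rule $o_{j,i}\not\sim z_{j,i}$. Join lexicographically consecutive base vertices by $\sim$ rules.
3. **Clause rules.** For a clause whose first occurrence is $j$, add the rule $(z_{j,0},P,N)$. Here $P$ and $N$ consist of the vertices $z_{j',L}$ for its positive and its negative occurrences $j'$, respectively.
4. **Two ladders.** For $\sigma\in\{0,1\}$, list in lexicographic order all $(j,i)$ such that the $i$-th bit of the name of the variable of occurrence $j$ is $\sigma$. Build a ladder on the corresponding pairs $(z_{j,i-1},z_{j,i})$, with base vertices $o_{j,i}$.

The intention is that colors are the states of a deterministic automaton, and that each name path records the run of this automaton on a name. The two ladders enforce determinism on the letters $0$ and $1$. A variable is true if the run on its name returns to the initial state. Two occurrences of a variable must then agree, although no edge or rule connects their endpoints.

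The scheme has $O(\mu\log\mu)$ vertices, and constant degree, weights and thresholds. For a path decomposition, take one bag for each $(j,i)$, in lexicographic order, containing:

- the vertices $z_{j,i}$ and $o_{j,i}$, and their lexicographic predecessors;
- the vertices $z_{j',0}$ and $z_{j',L}$ for all occurrences $j'$ in the current and the previous clause;
- for each ladder, the mobile vertices of its last two pairs with index at most $(j,i)$.

These bags have constant size and cover all edges and rules, and each vertex appears in an interval of bags. Lemma 3 thus gives a symmetric game with $n=O(\mu\log\mu)$ agents and constant pathwidth, degree and weights.

Suppose that $\phi$ has a satisfying assignment. As colors we use the binary strings of length less than $L$, and two further colors $\rho$ and $\bot$. Base vertices receive $\rho$. For $i<L$, the vertex $z_{j,i}$ receives the first $i$ bits of the name of its variable. The vertex $z_{j,L}$ receives the empty string if the variable is true, and $\bot$ otherwise. Mobile vertices receive the colors of their homes. This coloring is legal, because the assignment satisfies $\phi$ and $L\ge2$. In the ladder for $\sigma$, the color of $z_{j,i-1}$ together with $\sigma$ determines the first $i$ bits of the name, and hence the color of $z_{j,i}$. By Lemma 6 there is no escape. So the game has a strong Nash stable partition, which is $k$-entry stable for every $k$.

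For the converse direction, suppose the game has a $k$-entry stable partition with $k\ge2$. By Lemmas 3 and 6, there is a legal coloring $c$ in which, within each ladder, the first color of a pair determines the second. All the vertices $z_{j,0}$ have one color. By induction on $i$, the color of $z_{j,i}$ depends only on the first $i$ bits of the name. In particular, $c(z_{j,L})$ is the same for all occurrences of a variable. Set the variable to true exactly when this color equals $c(z_{1,0})$. The clause rules state that this assignment satisfies $\phi$.

Finally, $n/\log n=O(\mu)$, so a $2^{o(n/\log n)}$ algorithm would decide $\phi$ in time $2^{o(\mu)}$. ∎

## 5 Entering One Coalition Only

It remains to treat $k=1$. We show that this case is polynomial for fixed $t$ and $\Delta$, and that under the ETH the degree of the polynomial must be doubly exponential in $t\Delta$.

### 5.1 XP Algorithm

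**Theorem 8.** *Given an ASHG of maximum degree $\Delta$ and maximum absolute weight $W$, together with a tree decomposition of width $t$, one can decide $1$-Entry Stability in time $n^{2^{2^{O(t\Delta)}}}(1+\log W)^{O(1)}$.*

*Proof.* We consider colorings $c:V\to[n+1]$, so that some color is always unused. Write $C_\alpha=c^{-1}(\alpha)$. An *$\alpha$-group* is a nonempty set $S\subseteq V\setminus C_\alpha$ such that $w(v,S\cup C_\alpha)>u_c(v)$ for all $v\in S$.

We first claim that $c$ is $1$-entry stable if and only if there is no $\alpha$-group for any $\alpha\in[n+1]$. Moving an $\alpha$-group to $\alpha$ is a deviation that enters at most one coalition. Conversely, take such a deviation. If some mover takes a color that $c$ does not use, the movers of that color form an $\alpha$-group for any unused $\alpha$. Otherwise all movers take the same color $\alpha$, so nobody leaves $C_\alpha$ and the movers form an $\alpha$-group.

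Extend the decomposition, so that its bags have size at most $b=(t+1)(\Delta+1)$, and make it nice, with empty root and leaf bags. For each vertex $v$, insert a *check node* whose bag equals that of its only child and contains $N[v]$. For a node $x$, let $B_x$ be its bag, let $V_x$ be the union of the bags in its subtree, and let $K_x$ be the set of vertices checked in its subtree. Then $N[v]\subseteq V_x$ for all $v\in K_x$.

Given a coloring $c:V_x\to[n+1]$, we define the *type* of a color $\alpha$ to be $(C_\alpha\cap B_x,F)$. Here $F$ is the set of all pairs $(S\cap B_x,[S\ne\emptyset])$, where $S\subseteq V_x\setminus C_\alpha$ satisfies
$$w(v,S\cup C_\alpha)>u_c(v)\quad\text{for all }v\in S\cap K_x,$$
and $[S\ne\emptyset]$ is a truth value. There are at most $T=2^b\cdot2^{2^{b+1}}$ types. The *signature* of $c$ records how many colors have each type. Note that it determines the partition of $B_x$. We compute the set of signatures of all colorings of $V_x$, bottom-up.

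1. **Leaf.** All colors have type $(\emptyset,\{(\emptyset,0)\})$.
2. **Introduce $v$.** Choose a type that occurs in the signature, and give $v$ one color of that type. For this color, add $v$ to the first component. For every other color, add $(X\cup\{v\},1)$ to $F$ for each $(X,e)\in F$. This is correct because $v$ has no neighbor in $K_x$.
3. **Forget $v$.** Delete $v$ from all sets that occur in the types.
4. **Check $v$.** Compute $u_c(v)$ from the partition of $B_x$. In each type $(Y,F)$, delete the pairs $(X,e)$ with $v\in X$ and $w(v,X\cup Y)\le u_c(v)$.
5. **Join.** Suppose the colorings of the two sides agree on $B_x$. Each checked vertex has all its neighbors on its own side. Therefore a color with types $(Y,F_1)$ and $(Y,F_2)$ obtains the type
$$\bigl(Y,\{(X,e_1\vee e_2):(X,e_1)\in F_1,\ (X,e_2)\in F_2\}\bigr).$$
For each pair of child signatures, enumerate the nonnegative integer matrices that are indexed by pairs of types, have these signatures as row and column sums, and are supported on pairs with equal first components. Each matrix gives a signature of $x$ by the formula above. Every coloring of $V_x$ gives such a matrix. Conversely, every such matrix is realized by permuting the colors of one side, after which the two colorings agree on $B_x$.

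We accept if, in some signature of the root, no color has $(\emptyset,1)$ in its set $F$. By the initial claim this is correct. There are at most $(n+2)^T$ signatures and at most $(n+2)^{T^2}$ matrices, which gives the running time. ∎

### 5.2 Tight ETH-based Lower Bound

We first show that a deviating group can run a nondeterministic test on the coalition that it enters. A *test* on a set $U$ is a system of linear inequalities with integer coefficients over $0/1$ variables. It has one *input* variable for each element of $U$, and any number of *auxiliary* variables. It *rejects* $Z\subseteq U$ if it has a solution whose inputs are the indicator vector of $Z$. Its *incidence graph* joins each inequality to the variables that occur in it.

**Lemma 9.** *Suppose we are given a test that does not reject $\emptyset$, with coefficients and right-hand sides of absolute value at most $W$. Suppose its incidence graph has maximum degree $\Delta$ and comes with a path decomposition of width $p\ge1$. One can construct in polynomial time a scheme with pathwidth $O(p)$, degree $O(\Delta)$, and weights and thresholds $O(\Delta W)$, such that:*

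1. *If $U$ can be partitioned into sets that are not rejected, then some legal coloring has no escape.*
2. *Otherwise, every legal coloring has an escape that uses one color.*

*Proof.* Substitute $1-\bar\xi$ for an auxiliary variable $\xi$ wherever necessary, so that each inequality has the form $\sum(\text{terms})\ge r$ and all auxiliary literals have positive coefficients. Choose $M=O(\Delta W)$ larger than the total absolute value of the numbers in any inequality, and larger than the sum of the coefficients of any literal. Order the vertices of the incidence graph by first appearance in the decomposition, which we may assume introduces one vertex at a time.

1. **Variables.** Each element of $U$ is a static vertex. Each auxiliary variable gives two mobile vertices $\xi,\bar\xi$ with threshold $1$, joined by an edge of weight $-M$.
2. **Spine.** Each inequality is a mobile vertex, joined to its inputs and literals by edges weighted with their coefficients. Connect these vertices, in order, into a path with edges of weight $M$. An inequality with right-hand side $r$ and $\delta$ neighbors on this path has threshold $r+\delta M$.
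3. **Base.** Each vertex of the incidence graph has a static base vertex, and consecutive base vertices are joined by $\sim$ rules. A base vertex is the home of the corresponding mobile vertices, or is joined to the corresponding element of $U$ by a $\not\sim$ rule.

For a path decomposition, replace each vertex in each bag by its at most three scheme vertices, and keep each base or spine vertex until its successor appears. In a legal coloring, all base and mobile vertices have one color $\rho$, and $U$ is colored arbitrarily with other colors. This determines the inner and outer edges.

Suppose that a color class $Z$ of $U$ is rejected. Take a solution that shows this, and move the spine and all true literals that occur in some inequality to the color of $Z$. All thresholds are met, so this is an escape that uses one color.

Conversely, consider any escape. A moving literal needs a spine vertex in its new color, so some spine vertex moves. By the choice of $M$, a moving spine vertex needs all its neighbors on the spine. Hence the whole spine moves to one color $\alpha\ne\rho$. The literals of color $\alpha$ are movers, so no two of them are complementary. Set them to true and extend the assignment arbitrarily. Since literals have positive coefficients, the thresholds imply that all inequalities hold when the inputs indicate $Z=U\cap c^{-1}(\alpha)$. Thus $Z$ is rejected. In particular it is nonempty, so it is a class of the partition of $U$.

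A legal coloring therefore has an escape exactly when one of its classes in $U$ is rejected, and both statements follow. ∎

**Theorem 10.** *If the ETH is true, there is an $\varepsilon>0$ such that, for every computable $f$, the problem $1$-Entry Stability cannot be solved in time*
$$f(p,\Delta)\cdot n^{2^{2^{\varepsilon p\Delta}}}$$
*on symmetric ASHGs of pathwidth $p$ and maximum degree $\Delta$. This remains true under either of the following restrictions, where $C$ is an absolute constant:*

*(a) the maximum degree and all absolute weights are at most $C$;*

*(b) the pathwidth is at most $C$ and the absolute weights are $2^{O(\Delta)}$.*

*Without assuming the ETH, the problem is W[1]-hard parameterized by $p+\Delta$ under either restriction.*

*Proof.* We reduce from Bin Packing with $K$ bins and all numbers written in unary. Jansen, Kratsch, Marx and Schlotter [13] proved that this problem is W[1]-hard parameterized by $K$, and that under the ETH it has no algorithm with running time $f(K)\,|I|^{o(K/\log K)}$ on instances $I$. Let $B$ be the capacity. We may assume that $K\ge4$ and, by adding items of size one, that the sizes sum to $KB$.

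Let $g,d$ be positive integers with $gd=\lceil\log\log K\rceil$, and let $D=2^{gd}$. Then $\log K\le D\le2\log K$. Identify the bins with distinct strings $b\in\{0,1\}^D$, whose positions we index by $i\in\{0,1\}^{gd}$. A deviating group will have to carry only one position $i$, which takes about $\log\log K$ bits. This is the source of the two exponentials.

Cut each item of size $s$ into a sequence of $s$ *units*. The set $U$ has three kinds of elements.

1. **Slots:** $B$ elements for each bin.
2. **Units:** the units of all items.
3. **Links:** the elements $(u,i,0)$ and $(u,i,1)$, for each position $i$ and each unit $u$ that is not last in its item.

A set is *valid* if, for some bin $b$ and unit $u$, it consists of exactly the following elements:

- one slot of $b$, and the unit $u$;
- the links $(u,i,b_i)$ for all $i$, if $u$ is not last in its item;
- the links $(u^-,i,1-b_i)$ for all $i$, if $u$ has a predecessor $u^-$ in its item.

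In a partition into valid sets, the links of a unit can be covered only by its own set and that of its successor. These two sets partition the links exactly when they use the same bin. Hence $U$ has a partition into valid sets if and only if the items can be packed.

We now construct a test that rejects exactly the nonempty sets that are not valid. Say that $Z\subseteq U$ *fails at $i$* if it is nonempty and no valid set agrees with it on all slots, all units, and all links with position $i$. A valid set is determined by its slot and its unit. So a nonempty set is invalid exactly when it fails at some $i$.

Order $U$ by listing the slots first, and then the units item by item, each followed by its links. For fixed $i$, failure at $i$ can be decided by one scan of $U$ with a constant number of states, where the transitions may depend on $i$ and on the current element. The scan records whether $Z$ is nonempty, and checks that $Z$ has exactly one slot and exactly one unit. It remembers the bit $b_i$ of the bin of that slot. For consecutive units $u,u^+$ of an item, it checks that
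$$(u,i,b_i)\in Z\iff u\in Z\qquad\text{and}\qquad(u,i,1-b_i)\in Z\iff u^+\in Z.$$

The test guesses $i$ and simulates this scan. It has a *column* for each pair $(z,i')\in U\times\{0,1\}^{gd}$, in lexicographic order. The auxiliary variables of a column are a copy of the $gd$ *position bits* of $i$, divided into $g$ groups of $d$ bits, variables $\eta_1,\dots,\eta_g$, a copy of the input $z$, and $O(1)$ bits for the state of the scan. We add the following inequalities.

1. **Consistency.** For each group, with bits $\xi_1,\dots,\xi_d$ in one column and $\xi'_1,\dots,\xi'_d$ in the next, two inequalities state that $\sum_h2^h\xi_h=\sum_h2^h\xi'_h$. Thus all columns hold the same $i$.
2. **Comparison.** In column $(z,i')$, let $A_\gamma$ be the linear expression that counts the bits of group $\gamma$ that agree with $i'$. With $\eta_0=1$, require
$$(d+1)\eta_\gamma\le\eta_{\gamma-1}+A_\gamma\le d+\eta_\gamma\qquad\text{for all }\gamma\in[g].$$
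Thus $\eta_g=1$ if and only if $i=i'$.
3. **Transition.** The copy of $z$ equals the input variable in the first column of $z$, and equals the previous copy in the other columns of $z$. If $\eta_g=1$, the state results from the previous state by the transition of the scan for $i'$ at $z$, reading this copy. Otherwise the state is unchanged. The state before the first column is the initial state, and the state of the last column must report failure. In each column these conditions involve $O(1)$ variables, so we can write them as $O(1)$ clauses, each of which is a linear inequality.

This test rejects exactly the sets that fail at some $i$. It has polynomial size, its numbers are $O(2^d)$, and its incidence graph has maximum degree $\Theta(d)$. To obtain a path decomposition, process the columns in order. The bags of a column contain the $O(g)$ inequalities that involve its variables, its $O(g)$ variables other than the position bits, the input $z$, and one position bit at a time. Each inequality involves at most two consecutive columns, so this is a valid decomposition of width $O(g)$.

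Lemmas 9 and 3 now give a symmetric game of polynomial size that has a $1$-entry stable partition if and only if the items can be packed. For an absolute constant $C$, it has $p\le Cg$ and $\Delta\le Cd$, and its weights are $2^{O(d)}$. Choosing $d=1$ gives restriction (a), and choosing $g=1$ gives restriction (b). In both cases $p+\Delta$ is bounded in terms of $K$, which proves W[1]-hardness.

Finally, for $\varepsilon=1/(2C^2)$ we have
$$2^{2^{\varepsilon p\Delta}}\le2^{\sqrt D}\le2^{\sqrt{2\log K}}=o(K/\log K).$$
An algorithm with the stated running time would therefore contradict the lower bound of [13]. ∎

## 6 Conclusions and Open Problems

Bounding treewidth and degree makes stability fixed-parameter tractable when deviating groups are small, or when they can only found new coalitions. For groups of unrestricted size, allowing them to enter one existing coalition gives an XP problem whose exponent is doubly exponential under the ETH. Allowing two gives NP-completeness for constant values of all the parameters.

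We have not optimized the constants in Theorem 7, and we do not know the smallest treewidth at which Strong Nash Stability is NP-hard for bounded degree. Our proofs also do not cover strong individual stability or strict strong Nash stability [1]. In the former, the members of an entered coalition may refuse the newcomers, and in the latter, indifferent agents may take part in a deviation. It would be interesting to know whether either change restores tractability.
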